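# The Exact Moment Threshold for Linear Regression with Bounded Leverage

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how many error moments are needed in a linear model with a fixed design of arbitrary dimension $p$ whose leverages are at most $h$. Put $m=\lceil 1/(2h)\rceil$. For $h<1/2$ and iid symmetric errors, a suitably tuned Lasso with a spectral constraint on its mean shifts satisfies $\mathbf E\|X(\hat\beta-\beta)\|^2\le C_h\,p\,\mathbf E\min(\epsilon_1^2,\dots,\epsilon_m^2)$. Symmetry can be dropped if the model has an intercept and the loss ignores it. Up to the constant, the bound is minimax for the worst such design, over symmetric error laws with dominated tails. The critical number of moments is therefore exactly $2/m$. In particular, a finite mean suffices when $h<1/2$, whereas with fewer than $2/m$ moments there are designs with $p=o(n)$ on which no estimator is uniformly consistent. For $h<1/2$ and $p$ of order $n^\nu$, $\nu<1$, we also find the exact worst-case moment condition for complete convergence, which gives strong consistency with rates. A semidefinite program attains the same upper bounds.

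*AMS (2000) subject classification.* Primary 62J05; secondary 62J07, 62C20, 62F35, 60F15.

*Keywords and phrases.* Heavy tails, leverage, Lasso, minimax risk, strong consistency.

## 1 Introduction

Let the observations follow the linear model

$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $x_i\in\mathbb R^p$ are nonrandom, the matrix $X$ with rows $x_i'$ has rank $p$, and the errors are iid. The dimension may grow with $n$. We restrict the design only through a bound on its leverages,

$$\max_{i\le n}\;x_i'(X'X)^{-1}x_i\le h,\qquad 0<h\le 1. \tag{1.2}$$

For fixed $p$ and $n^{-1}X'X$ converging to a nonsingular limit, Chatterjee and Lahiri (2011) proved that the Lasso with penalty $o(n)$ is strongly consistent as soon as the errors have mean zero. With $\alpha\in(1,2)$ moments they obtained the rate $n^{-(\alpha-1)/\alpha}$, and they showed that the Lasso degenerates when its penalty is matched to a moment of order below one. Their work raises a more basic question. Which moment condition does the regression problem itself require, when neither the dimension nor the estimator is fixed in advance?

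The answer is governed by the integer

$$m=\lceil 1/(2h)\rceil,\qquad\text{so that}\qquad (m-1)h<\tfrac12\le mh. \tag{1.3}$$

For symmetric errors, a moment of order $2/m$ gives the finite-variance rate $\mathbf E\|X(\hat\beta-\beta)\|^2=O(p)$ on every design satisfying (1.2). No lower order guarantees even uniform consistency when $p=o(n)$ (Corollary 2.1). The first thresholds are as follows.

| Leverage bound | $h\ge\frac12$ | $\frac14\le h<\frac12$ | $\frac16\le h<\frac14$ | $\frac18\le h<\frac16$ |
|---|---|---|---|---|
| Moments needed | $2$ | $1$ | $2/3$ | $1/2$ |

For $h\ge1/2$, least squares attains the threshold. For $h<1/2$ we use the following estimator. Put $\rho=\frac14+\frac12(m-1)h$, so that $(m-1)h<\rho<\frac12$. Call a set $A\subset\{1,\dots,n\}$ *thin* if $\sum_{i\in A}x_ix_i'\preceq\rho X'X$. Given $\lambda>0$, let

$$(\hat\beta,\hat\gamma)\in\operatorname*{argmin}\Big\{\|y-Xb-\gamma\|^2+2\lambda\sum_{i=1}^n|\gamma_i|\;:\;b\in\mathbb R^p,\ \operatorname{supp}\gamma\text{ is thin}\Big\}. \tag{1.4}$$

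Without the constraint, this is the mean-shift Lasso, which coincides with Huber's estimator (see She and Owen, 2011). The constraint forbids shifting a group of observations that carries half of the information in some direction.

It takes at least $m$ observations to carry that much information. One may therefore hope that an error of size $t$ does harm only with probability of order $\mathbf P(|\epsilon_1|>t)^m$. The difficulty is that in high dimension many such coincidences occur, at every scale, and they interact through an arbitrary design. Our main tool, Lemma 3.2, shows that they cost no more than they would in $p$ unrelated location problems. Theorems 2.1 and 2.2 then give matching upper and lower bounds for every moment of the loss, and Theorem 2.3 treats strong consistency.

We now turn to earlier work. Strong consistency of least squares for fixed $p$ was settled by Lai, Robbins and Wei (1978) for finite variance, and studied by Jin and Chen (1999) for infinite variance. For fixed $n$ and $p$, the relations among leverage, breakdown and tail behavior are classical; see He et al. (1990) and Ellis and Morgenthaler (1992).

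The theory of M-estimators in growing dimension begins with Huber (1973). Yohai and Maronna (1979) obtained loss $O_P(p)$ when $hp\to0$, and later refinements (Portnoy, 1984; Mammen, 1989) also assume that the leverages vanish. For symmetric errors, d'Orsi, Novikov and Steurer (2021) obtained loss $O_P(p)$ when no vector in the column space of $X$ is concentrated on $Cp$ coordinates. Condition (1.2) excludes only concentration on about $1/h$ coordinates. Chen and d'Orsi (2022) showed that some designs without this spreading property admit no consistent estimator if the tails are unrestricted, and asked about the remaining designs. Sun, Zhou and Fan (2020) and Tajdini et al. (2026) study centered errors without a variance, in settings where the parametric rate cannot be attained.

We take the idea of a spectral constraint on discarded observations, and of relaxing it to a semidefinite program, from Chen, Koehler, Moitra and Yau (2021). Their bounds for contaminated responses involve a bound on $\|\beta\|$ and a logarithm of the dimension. Lemma 3.2 uses the barrier potential of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) applied to random vectors. The lemma can be viewed as a contention resolution scheme, a notion due to Chekuri, Vondrák and Zenklusen (2014).

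Section 2 contains the statements and Section 3 the proofs.

## 2 Main Results

Write

$$\zeta=\min(|\epsilon_1|,\dots,|\epsilon_m|),\qquad \mu_r=\mathbf E\zeta^r=\int_0^\infty rt^{r-1}\,\mathbf P(|\epsilon_1|>t)^m\,dt .$$

A minimum is at most a geometric mean, so

$$\mu_r\le\big(\mathbf E|\epsilon_1|^{r/m}\big)^m. \tag{2.1}$$

We consider two settings, each with its own loss $L$. Here $\mathbf 1$ is the vector of ones.

**(S)** The errors are symmetric, and $L=\|X(\hat\beta-\beta)\|^2$.

**(I)** The error law is arbitrary, $\mathbf 1$ lies in the column space of $X$, and $L=\min_{c\in\mathbb R}\|X(\hat\beta-\beta)-c\mathbf 1\|^2$.

The upper bounds hold for any measurable choice of the minimizer in (1.4).

*2.1. Rates of convergence.* The first result holds for all $n$ and $p$.

**Theorem 2.1.** *Let $h<1/2$ and $q\ge1$. There are constants $\delta_0>0$ and $C<\infty$, depending only on $h$ and $q$, with the following property. Suppose that (1.2) holds, that (S) or (I) holds, and that*

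$$\mathbf P(|\epsilon_1|>\lambda/4)\le\delta_0. \tag{2.2}$$

*Then the estimator (1.4) satisfies*

$$\mathbf EL^q\le C\big\{p\,\mu_{2q}+p^q(\mu_2+\lambda^2)^q\big\}. \tag{2.3}$$

By Markov's inequality applied to $\zeta$, condition (2.2) holds for $\lambda=4\delta_0^{-m/2}\mu_2^{1/2}$ when $0<\mu_2<\infty$. With this choice and $q=1$, the bound reads $\mathbf EL\le Cp\mu_2$. Thus $\mu_2$ takes the place of the error variance. For $1/4\le h<1/2$, (2.1) gives

$$\mathbf EL\le C\,p\,(\mathbf E|\epsilon_1|)^2 .$$

For example, one may take $h=1/3$ in any design in which every covariate vector is observed three times. One may also take $h=1/3$ when the observations are the differences between neighboring sites of a three-dimensional discrete torus, with one site as the baseline. There the leverages are equal by symmetry, and $p<n/3$.

For the lower bound, let $n\ge2mp$. Let $X^0$ be the one-way layout whose $j$th column equals $\sqrt{n/(2m)}$ on the $j$th block of $2m$ rows and vanishes elsewhere. Then $(X^0)'X^0=nI$, and the leverages are at most $1/(2m)\le h$.

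**Theorem 2.2.** *Let $0<h\le1$. Given any law for $\epsilon_1$, there is a symmetric variable $\epsilon^0$, with $|\epsilon^0|$ stochastically smaller than $|\epsilon_1|$, such that the following holds. In the model with design $X^0$ and iid errors distributed as $\epsilon^0$, every estimator $\tilde\beta$ satisfies, for each $q\ge1$,*

$$\sup_\beta\mathbf E\|X^0(\tilde\beta-\beta)\|^{2q}\ge c\,\big\{p\,\mu_{2q}+(p\,\mu_2)^q\big\}.$$

*Here $c>0$ depends only on $m$ and $q$, and $\mu_r$ is computed from the given law of $\epsilon_1$.*

For $h<1/2$, the two theorems identify the minimax risk for the worst design satisfying (1.2), over all symmetric laws dominated by a given tail. It is of order $p\mu_{2q}+(p\mu_2)^q$, and the one-way layout is least favorable up to constants. In terms of ordinary moments, we obtain the following dichotomy.

**Corollary 2.1.** *Let $0<h\le1$, and consider symmetric errors with $\mathbf E|\epsilon_1|^\alpha\le1$.*

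*(a) If $\alpha\ge2/m$, there is an estimator, not depending on the error law, such that $\mathbf E\|X(\hat\beta-\beta)\|^2\le C_h\,p$ on every design satisfying (1.2).*

*(b) If $0<\alpha<2/m$, there are such an error law and designs satisfying (1.2), with $X'X=nI$ and $p=o(n)$, for which*

$$\liminf_{n\to\infty}\;\inf_{\tilde\beta}\,\sup_\beta\,\mathbf P\big(\|\tilde\beta-\beta\|\ge\tfrac14\big)>0 .$$

The lower bounds are worst-case statements, and a particular design or error law may be easier. The upper bounds concern the whole vector $X\beta$. We do not claim the corresponding variance bound for each individual contrast.

*2.2. Strong consistency.* Now let $X_n$, $p_n$ and $\beta_n$ depend on $n$, with the error law fixed, and write $L_n$ for the loss. In parts (a) and (b) below, the errors for different $n$ may have any joint law. In particular, they may come from a single iid sequence.

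**Theorem 2.3.** *Let $h<1/2$, $0\le\nu<\kappa\le1$ and $r=2(1+\nu)/\kappa$. In (a) and (b), assume (1.2) and either (S) or (I), and let $\lambda$ be any sufficiently large constant.*

*(a) If $p_n=O(n^\nu)$ and $\mu_r<\infty$, then $\sum_n\mathbf P(L_n>\varepsilon n^\kappa)<\infty$ for every $\varepsilon>0$. Hence $L_n=o(n^\kappa)$ w.p. 1.*

*(b) If $p_n=O(n/(\log n)^c)$ for some $c>0$, and $\mu_2<\infty$, then $L_n/n\to0$ w.p. 1 along $n=2^j$.*

*(c) Suppose that $p_n\asymp n^\nu$ and $\mu_r=\infty$. In the models of Theorem 2.2, for any sequence of estimators there are parameters $\beta_n$ such that $\sum_n\mathbf P(L_n\ge n^\kappa/16)=\infty$. If the samples for different $n$ are independent, then $\limsup L_n/n^\kappa>0$ w.p. 1.*

Parts (a) and (c) form a regression analogue of the theorem of Baum and Katz (1965). Taking $\kappa=1$, the exact worst-case condition for complete convergence of $L_n/n$ to zero is $\mu_{2+2\nu}<\infty$. By (2.1), a finite mean is enough for every $\nu<1$ when $h<1/6$. By part (b), it is enough for every $h<1/2$ if the fit is updated only when the sample size doubles.

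Under (S), these results give strong consistency of $\hat\beta_n$ whenever the smallest eigenvalue of $n^{-1}X_n'X_n$ stays away from zero. If the entries of $X_n$ are also bounded, the leverages are $O(p_n/n)$, so $m$ may be taken as large as we please. For $p_n=O(n^\nu)$ and any $\varepsilon>0$, a moment of any positive order then gives $\|\hat\beta_n-\beta_n\|=o(n^{-(1-\nu)/2+\varepsilon})$ w.p. 1, with $h$ small enough and $\lambda$ large enough.

Under (I), suppose that the errors have mean zero, and add the mean residual to the fitted values. The total squared error becomes $L_n+n\bar\epsilon_n^2$. Thus the slow rate $n^{-(\alpha-1)/\alpha}$ found by Chatterjee and Lahiri (2011) can be confined to the intercept, even in growing dimension.

*2.3. Computation and the role of the constraint.* Problem (1.4) is not convex, but it has a relaxation with the same guarantees. Let $f_i=(y_i,-x_i')'$ and $\iota=(1,0,\dots,0)'\in\mathbb R^{p+1}$. Over symmetric matrices $M,M_1,\dots,M_n$ of order $p+1$, minimize

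$$\sum_{i=1}^n\Big\{f_i'(M-M_i)f_i+\max_{|z|\le\lambda}\big(2z\,f_i'M_i\iota-z^2\,\iota'M_i\iota\big)\Big\} \tag{2.4}$$

subject to

$$\iota'M\iota=1,\qquad 0\preceq M_i\preceq M,\qquad \sum_{i=1}^nx_ix_i'\otimes M_i\preceq\rho\,X'X\otimes M. \tag{2.5}$$

For $w\ge0$ we have $\max_{|z|\le\lambda}(2zs-z^2w)=\min\{t+2\lambda|g|:t\ge0,\ (s-g)^2\le tw\}$. This is therefore a semidefinite program of size polynomial in $n$ and $p$.

**Theorem 2.4.** *Take any feasible point whose value is within $p\lambda^2$ of the infimum, and define $\hat\beta$ by $M\iota=(1,\hat\beta')'$. Theorem 2.1 and parts (a) and (b) of Theorem 2.3 hold for this estimator.*

The thinness constraint cannot simply be omitted.

**Example 2.1.** Fix $h<1/2$ and $\lambda>0$. There are errors with values in $\{0,3\lambda\}$ that satisfy (2.2), and a sequence of designs satisfying (1.2) and (I), for which the minimizer of (1.4) without the constraint has $L/n\to\infty$ w.p. 1.

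## 3 Proofs

Throughout, $C$ and $c$ denote positive constants that depend only on $h$ and $q$, unless the context fixes further parameters. Let $H=X(X'X)^{-1}X'$. Put $\psi(t)=\max(-\lambda,\min(t,\lambda))$ and $\eta(t)=t-\psi(t)$, both applied to vectors coordinatewise. Huber's function is

$$\phi(t)=\min_g\{(t-g)^2+2\lambda|g|\}=\max_{|z|\le\lambda}(2zt-z^2)=2\psi(t)t-\psi(t)^2=t^2-\eta(t)^2 .$$

For $\xi\in[0,\infty)^n$, define

$$T(\xi)=\min_{A\text{ thin}}\ \sum_{i\notin A}\xi_i .$$

In the three lemmas, $h<1/2$ and (1.2) holds. We write $k=m-1\ge1$.

**Lemma 3.1.** *Let $y=X\beta+\epsilon$ for an arbitrary vector $\epsilon$. The estimator (1.4) and the estimator of Theorem 2.4 both satisfy*

$$\|X(\hat\beta-\beta)\|^2\le C\big\{T(\eta(\epsilon)^2)+\|H\psi(\epsilon)\|^2+p\lambda^2\big\}.$$

**Proof of Lemma 3.1.** Write $\psi_i=\psi(\epsilon_i)$, $\eta_i=\eta(\epsilon_i)$, $T=T(\eta(\epsilon)^2)$ and $D=\|H\psi(\epsilon)\|$. Let $A_0$ be a thin set attaining $T$.

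A vector $b$ and a thin set $A$ give a feasible point of (2.5), namely $M=(1,b')'(1,b')$ and $M_i=\mathbb 1(i\in A)M$. Its value is

$$\sum_{i\notin A}(y_i-x_i'b)^2+\sum_{i\in A}\phi(y_i-x_i'b).$$

This is also the minimum of the criterion in (1.4) over $\gamma$ supported in $A$. For $(b,A)=(\beta,A_0)$ it equals $\sum_i\phi(\epsilon_i)+T$. Hence either estimator comes from a feasible point of value at most $\sum_i\phi(\epsilon_i)+T+p\lambda^2$. Fix such a point.

Let $K$ be the $(p+1)\times p$ matrix with first row $-\beta'$ and remaining rows $I_p$. Put

$$c_i=Kx_i,\qquad N_i=M-M_i,\qquad d_i=\eta_i\iota-c_i,\qquad U^2=\sum_ic_i'Mc_i .$$

Then $f_i=\epsilon_i\iota-c_i$. Also $u_i:=c_i'M\iota=x_i'(\hat\beta-\beta)$. The Cauchy–Schwarz inequality gives $u_i^2\le c_i'Mc_i$, so $\|u\|\le U$.

Choose $z=\psi_i$ in the $i$th term of (2.4). Since $d_i=f_i-\psi_i\iota$, that term is at least

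$$d_i'N_id_i+2\psi_if_i'M\iota-\psi_i^2=d_i'N_id_i+\phi(\epsilon_i)-2\psi_iu_i .$$

Summing and using $u=Hu$, we get $\sum_id_i'N_id_i\le T+p\lambda^2+2DU$. Since $\iota'N_i\iota\le1$, we also have $c_i'N_ic_i\le2\eta_i^2+2d_i'N_id_i$. Therefore

$$\sum_{i\notin A_0}c_i'N_ic_i\le4T+2p\lambda^2+4DU. \tag{3.1}$$

Thinness of $A_0$ gives

$$\sum_{i\in A_0}c_i'N_ic_i\le\operatorname{tr}\Big(K'MK\sum_{i\in A_0}x_ix_i'\Big)\le\rho U^2 .$$

Evaluating the last constraint of (2.5) at $\operatorname{vec}K$ gives $\sum_ic_i'M_ic_i\le\rho U^2$. Adding these two bounds to (3.1), we obtain

$$(1-2\rho)U^2\le4T+2p\lambda^2+4DU .$$

Since $\rho<1/2$, the lemma follows. □

The next lemma says that, when the observations arrive in random order, all but a few of the early arrivals can be kept in a thin set.

**Lemma 3.2.** *Let $q\ge1$. There is $\delta\in(0,1/2]$, depending only on $h$ and $q$, with the following property. Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, and let $N=\lfloor\delta n\rfloor$. There is a thin set $A=A(\pi)$ such that, for all $a_1,\dots,a_N\ge0$,*

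$$\mathbf E\Big(\sum_{l\le N}a_l\,\mathbb 1(\pi(l)\notin A)\Big)^q\le C\big\{W(a^q)+W(a)^q\big\},\qquad W(a)=\frac p{n^m}\sum_{l\le N}\binom{l-1}{k}a_l .$$

**Proof of Lemma 3.2.** *Step 1: the construction.* Let $v_i=(X'X)^{-1/2}x_i$, so that $\sum_iv_iv_i'=I$ and $\|v_i\|^2\le h$. Set

$$s_0=\frac{h+\rho/k}2,\qquad \omega=\frac{1-h/s_0}2,\qquad V=\frac{4q\,3^{q-1}}\omega,\qquad \delta=\min\Big(\frac12,\frac{\rho/k-s_0}V\Big).$$

The barrier at step $l$ is $s_l=s_0+Vl/n$. It is at most $\rho/k$ for $l\le N$. For $0\preceq B\prec sI$, write

$$S(B,s)=(sI-B)^{-1}-s^{-1}I\succeq0 .$$

We fill $k$ bins, initially empty. Let $B_j(l)$ be the sum of $v_iv_i'$ over the indices in bin $j$ after step $l$. At step $l$, put $S_j=S(B_j(l-1),s_l)$, and say that bin $j$ *refuses* the index $i$ if $v_i'S_jv_i>\omega$. The index $\pi(l)$ enters the first bin that does not refuse it. If every bin refuses it, it is *lost*.

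Suppose that $v=v_{\pi(l)}$ enters bin $j$, and let $R=S_j+s_l^{-1}I$. Then $v'Rv\le\omega+h/s_0=1-\omega$. Hence the inequality $B_j(l)\prec s_lI$ is preserved at every step. The union $A$ of the bins after step $N$ is therefore thin, because $ks_N\le\rho$.

*Step 2: one step of the potential.* Define $Z_j(l)=\operatorname{tr}S(B_j(l),s_l)$ for $1\le j\le k$, and $Z_0(l)=p$. Let $\mathbf E_l$ denote expectation given $\pi(1),\dots,\pi(l-1)$. At least $n/2$ indices remain at step $l\le N$, so

$$\mathbf E_l\,g(\pi(l))\le\frac2n\sum_{i=1}^ng(i)\qquad\text{for }g\ge0. \tag{3.2}$$

Since $\sum_iv_i'S_jv_i=\operatorname{tr}S_j\le Z_j(l-1)$,

$$\text{bin }j\text{ refuses at most }Z_j(l-1)/\omega\text{ indices at step }l. \tag{3.3}$$

Fix $j$, and write $Y=\operatorname{tr}S_j$ and $Z=Z_j(l-1)$. For $0\le b<s$, the function $F(s)=(s-b)^{-1}-s^{-1}$ is nonnegative and nonincreasing, and $-F'\ge F^2$. Applying this to each eigenvalue of $B_j(l-1)$ gives $Z-Y\ge(V/n)\operatorname{tr}S_j^2$. Hence

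$$Z^q-Y^q\ge Y^{q-1}\,\frac Vn\operatorname{tr}S_j^2. \tag{3.4}$$

If $v$ enters bin $j$, the Sherman–Morrison formula shows that $Z_j(l)-Y=\|Rv\|^2/(1-v'Rv)$. Otherwise $Z_j(l)=Y$. Thus $Z_j(l)\le Y+\Delta_1+\Delta_2$, where

$$\Delta_1=\frac2\omega\|S_jv\|^2,\qquad\Delta_2=\frac{2\|v\|^2}{\omega s_0^2}$$

if $v$ enters bin $j$, and both vanish otherwise.

On entry, $\|S_jv\|^2\le Y\,v'S_jv\le\omega Y$, so $\Delta_1\le2Y$. By (3.2),

$$\mathbf E_l\Delta_1\le\frac4{\omega n}\operatorname{tr}S_j^2 .$$

Next, $\Delta_2\le C$ and $\mathbf E_l\Delta_2\le CZ_{j-1}(l-1)/n$. For $j=1$, the latter follows from $\sum_i\|v_i\|^2=p$. For $j\ge2$, it follows from (3.3), because an index enters bin $j$ only if bin $j-1$ refuses it.

The mean value theorem now gives

$$Z_j(l)^q\le Y^q+q3^{q-1}Y^{q-1}\Delta_1+C(Y^{q-1}+1)\Delta_2 .$$

By (3.4) and the choice of $V$, the conditional mean of the first two terms is at most $Z^q$. Therefore

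$$\mathbf E_lZ_j(l)^q\le Z_j(l-1)^q+\frac Cn\big(Z_j(l-1)^{q-1}+1\big)Z_{j-1}(l-1). \tag{3.5}$$

Since $V\ge4/\omega$, the same argument proves (3.5) with $1$ in place of $q$.

*Step 3: moments of the potential.* Let $w_j(l)=p\,n^{-j}\binom lj$. We claim that, for $0\le j\le k$ and $l\le N$,

$$\mathbf EZ_j(l)\le Cw_j(l),\qquad\mathbf EZ_j(l)^q\le C\{w_j(l)+w_j(l)^q\}. \tag{3.6}$$

Both bounds hold for $j=0$. For $j\ge1$ we have $Z_j(0)=0$. The first bound then follows by induction on $j$, from (3.5) with exponent $1$ and the identity $\sum_{t<l}w_{j-1}(t)/n=w_j(l)$.

For the second, put $G=\max_{t\le l}\mathbf EZ_j(t)^q$, which is finite because $\pi$ takes finitely many values. Summing (3.5) and using Hölder's inequality,

$$G\le C\,\frac ln\,G^{1-1/q}\max_{t<l}\big(\mathbf EZ_{j-1}(t)^q\big)^{1/q}+Cw_j(l).$$

Young's inequality and the induction hypothesis yield

$$G\le C(l/n)^q\{w_{j-1}(l-1)+w_{j-1}(l-1)^q\}+Cw_j(l).$$

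Since $l\le n$ and $(l/n)\,w_{j-1}(l-1)=j\,w_j(l)$, this proves (3.6).

*Step 4: the lost indices.* Let $I_l$ indicate that $\pi(l)$ is lost. By (3.2) and (3.3), $\mathbf E_lI_l\le CZ_k(l-1)/n$. Put $Q_l=\sum_{t\le l}a_tI_t$, so that

$$Q_l^q-Q_{l-1}^q\le C\big(Q_{l-1}^{q-1}a_l+a_l^q\big)I_l .$$

Note that $W(a)=n^{-1}\sum_la_lw_k(l-1)$. Summing over $l$ and applying Hölder's inequality and (3.6),

$$\mathbf EQ_N^q\le C(\mathbf EQ_N^q)^{1-1/q}\cdot\frac1n\sum_{l\le N}a_l\big\{w_k(l-1)+w_k(l-1)^{1/q}\big\}+CW(a^q).$$

By Hölder's inequality and $N\le n$, the normalized sum is at most $W(a)+W(a^q)^{1/q}$. Young's inequality completes the proof. □

**Lemma 3.3.** *Let $q\ge1$, and put $\delta_0=\delta/(2e)$ with $\delta$ as in Lemma 3.2. Let $\xi_1,\dots,\xi_n$ be iid and nonnegative, with $\mathbf P(\xi_1>0)\le\delta_0$. With $\tau_r=\mathbf E\min_{i\le m}\xi_i^r$,*

$$\mathbf E\,T(\xi)^q\le C\{p\,\tau_q+(p\,\tau_1)^q\}.$$

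**Proof of Lemma 3.3.** Arrange the $\xi_i$ as $a_1\ge\dots\ge a_n$, breaking ties at random, with $a_l=\xi_{\pi(l)}$. The permutation $\pi$ is uniform and independent of $(a_l)$. Since the leverages sum to $p$, we have $p\le hn$, and in particular $n\ge1/h\ge m$. For $m\le l\le n$, the union bound $\mathbf P(a_l>t)\le\binom nl\mathbf P(\xi_1>t)^l$ gives

$$\mathbf Ea_l^q\le\binom nl\delta_0^{\,l-m}\tau_q. \tag{3.7}$$

If $N<k$, then $n\le C$. The set $\{\pi(1),\dots,\pi(k)\}$ is thin because $kh<\rho$. So $T(\xi)\le na_m$, and (3.7) suffices.

Now let $N\ge k$, and use the set $A$ of Lemma 3.2. The ranks above $N$ contribute at most $na_{N+1}$. Since $n<(N+1)/\delta$ and $\binom n{N+1}\le(e/\delta)^{N+1}$, (3.7) gives

$$\mathbf E(na_{N+1})^q\le C(N+1)^q\,2^{-N}\tau_q\le C\tau_q .$$

For the ranks up to $N$, apply Lemma 3.2 conditionally on $(a_l)$, together with the identity

$$\sum_{l=1}^n\binom{l-1}ka_l=\sum_{|J|=m}\ \min_{i\in J}\xi_i .$$

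The same identity for $a_l^q$ shows that $\mathbf EW(a^q)\le p\tau_q$. Also $W(a)\le p\,\mathcal U$, where $\mathcal U$ is the U-statistic of order $m$ with kernel $\min$.

By Hoeffding (1963), $\mathcal U$ is an average of sample means of $n_1=\lfloor n/m\rfloor$ iid copies of $\min_{i\le m}\xi_i$. Rosenthal's (1970) inequality states that $\mathbf E(\sum\chi_i)^q\le C_q\{\sum\mathbf E\chi_i^q+(\sum\mathbf E\chi_i)^q\}$ for independent $\chi_i\ge0$. With Jensen's inequality, it gives

$$\mathbf E(p\,\mathcal U)^q\le C\big\{p\,(p/n_1)^{q-1}\tau_q+(p\tau_1)^q\big\}.$$

Finally, $p/n_1\le2mh$. □

**Proof of Theorem 2.1.** Take $\delta_0$ from Lemma 3.3, and note that $\delta_0<1/5$. Under (S), put $\theta=0$. Under (I), (2.2) gives

$$\mathbf E\psi(\epsilon_1-\lambda/2)\le-(1-\delta_0)\lambda/4+\delta_0\lambda<0,$$

and similarly $\mathbf E\psi(\epsilon_1+\lambda/2)>0$. Thus in both settings there is a $\theta$ with $|\theta|\le\lambda/2$ and $\mathbf E\psi(\epsilon_1-\theta)=0$. Moreover,

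$$\eta(\epsilon_i-\theta)^2\le\xi_i:=\epsilon_i^2\,\mathbb 1(|\epsilon_i|>\lambda/2).$$

Apply Lemma 3.1 with mean vector $X\beta+\theta\mathbf 1$ and errors $\epsilon_i-\theta$. This yields

$$L\le C\{T(\xi)+D^2+p\lambda^2\},\qquad D=\|H\psi(\epsilon-\theta\mathbf 1)\|. \tag{3.8}$$

The variables $\psi(\epsilon_i-\theta)$ are independent, centered and bounded by $\lambda$. The unit sphere of the column space has a $1/2$-net with at most $5^p$ points, so Hoeffding's inequality gives

$$\mathbf P(D>2\lambda t)\le5^pe^{-t^2/2}. \tag{3.9}$$

Hence $\mathbf ED^{2q}\le C(p\lambda^2)^q$. Lemma 3.3 bounds $\mathbf ET(\xi)^q$, with $\tau_r\le\mu_{2r}$. This proves (2.3). □

**Proof of Theorem 2.2.** Let $\epsilon^0$ be $0$ with probability $1/2$. Otherwise, let it be $|\epsilon_1|$ rounded down to an integer power of $2$, with an independent fair sign; zero is left unchanged. For $l\in\mathbb Z$, put

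$$\varpi_l=\mathbf P(\epsilon^0=2^l)=\tfrac14\mathbf P(2^l\le|\epsilon_1|<2^{l+1}).$$

For $r\ge2$, Minkowski's inequality in $\ell^m$ gives

$$\mu_r\le2^r4^m\sum_l2^{lr}\Big(\sum_{i\ge0}\varpi_{l+i}\Big)^m\le C_{m,r}\sum_l2^{lr}\varpi_l^m. \tag{3.10}$$

Let $\theta_j$ be the mean of block $j$, so that $L=2m\sum_j(\tilde\theta_j-\theta_j)^2$. Let $z(t,l)\in\mathbb R^{2m}$ have its first $m$ entries equal to $t$ and its last $m$ entries equal to $t+2^l$. Block $j$ equals $z(t,l)$ with the same probability under $\theta_j=t$ and under $\theta_j=t+2^l$. That probability is at least $2^{-m}\varpi_l^m$.

Give the $\theta_j$ independent uniform priors on $[0,R]$. The data outside block $j$ are then independent of $\theta_j$ and of block $j$, so we may condition on them. For every real $d$,

$$|d-t|^r+|d-t-2^l|^r\ge2^{(l-1)r}.$$

Integrating over $t\in[0,R-2^l]$ and summing over $l$, the Bayes risk satisfies

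$$\mathbf E|\tilde\theta_j-\theta_j|^r\ge2^{-m-r}\sum_l2^{lr}\varpi_l^m\,(1-2^l/R)_+ .$$

Let $R\to\infty$ and use (3.10). This gives $\sup_\beta\mathbf E\sum_j|\tilde\theta_j-\theta_j|^r\ge c\,p\mu_r$. Apply this with $r=2q$ and $r=2$, using $L^q\ge\sum_j|\tilde\theta_j-\theta_j|^{2q}$ and $\mathbf EL^q\ge(\mathbf EL)^q$. The theorem follows.

We record one further bound. Give the $\theta_j$ independent uniform priors on $\{0,2^l\}$. If some block equals $z(0,l)$, the posterior law of the mean of the first such block is still uniform. That mean is therefore missed by at least $2^{l-1}$ with conditional probability at least $1/2$. Consequently, for every estimator,

$$\sup_\beta\mathbf P(L\ge4^{l-1})\ge\tfrac12\big\{1-(1-2^{-m}\varpi_l^m)^p\big\}\ge c\min(1,p\,\varpi_l^m). \tag{3.11}$$

□

**Proof of Corollary 2.1.** In (a), if $m=1$, least squares has risk at most $p$. If $m\ge2$, then (2.1) gives $\mu_2\le1$. Apply Theorem 2.1 with $q=1$ and $\lambda=4\delta_0^{-m/2}$.

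For (b), choose $\alpha_1\in(\alpha,2/m)$. Let $|\epsilon_1|$ be Pareto with index $\alpha_1$, scaled so that $\mathbf E|\epsilon_1|^\alpha\le1$. Then $\varpi_l\asymp2^{-l\alpha_1}$ for large $l$. Use the design $X^0$ and the errors $\epsilon^0$, with $p=\lceil n^{\alpha_1m/2}\rceil$ and $4^l\le n<4^{l+1}$. The right side of (3.11) stays away from zero, and $L=n\|\tilde\beta-\beta\|^2$. □

**Proof of Theorem 2.3.** We use (3.8), with $q$ chosen below and $\lambda$ large enough for (2.2). Let $\xi\wedge s$ denote the coordinatewise minimum. If $T(\xi)\ge s$, then $\sum_{i\notin A}\min(\xi_i,s)\ge s$ for every thin $A$, so $T(\xi\wedge s)\ge s$. Lemma 3.3 and Markov's inequality therefore give

$$\mathbf P(T(\xi)\ge s)\le C\Big\{p\,\mathbf E\min(\zeta^2/s,1)^q+(p\mu_2/s)^q\Big\}. \tag{3.12}$$

For (a), take $q>\max\{r/2,\,1/(\kappa-\nu)\}$ and $s=\varepsilon n^\kappa$. Since $r\ge2$, we have $\mu_2<\infty$, and the second term of (3.12) is summable in $n$. For the first term, split the sum at $n=\zeta^{2/\kappa}$. Because $\kappa q>1+\nu$,

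$$\sum_nn^\nu\min(\zeta^2n^{-\kappa},1)^q\le C(1+\zeta^r),$$

and the right side has finite mean. By (3.9), $\mathbf P(D^2>\varepsilon n^\kappa)$ is summable as well. Also $p_n\lambda^2=o(n^\kappa)$. Part (a) now follows from (3.8) and the Borel–Cantelli lemma.

For (b), take $q>\max(1,1/c)$ and $s=\varepsilon n$ with $n=2^j$. The second term of (3.12) is $O(j^{-cq})$. The first is summable because $p_n\le n$ and

$$\sum_j2^j\min(\zeta^22^{-j},1)^q\le C(1+\zeta^2).$$

The other terms of (3.8) are handled as before.

For (c), define $l_n$ by $4^{l_n}\le n^\kappa<4^{l_n+1}$. For large $l$, the number of $n$ with $l_n=l$ is of order $4^{l/\kappa}$, and for these $n$ we have $p_n\asymp4^{l\nu/\kappa}$. Hence, for some $l_0$,

$$\sum_np_n\varpi_{l_n}^m\ge c\sum_{l\ge l_0}2^{lr}\varpi_l^m=\infty,$$

by (3.10). Choose each $\beta_n$ to attain at least half of the supremum in (3.11), and note that $4^{l_n-1}\ge n^\kappa/16$. This gives the divergence. The last assertion follows from the second Borel–Cantelli lemma. □

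**Proof of Theorem 2.4.** The preceding upper bounds use the estimator only through Lemma 3.1, which covers both estimators. □

**Proof of Example 2.1.** Fix an integer $d\ge1/h$, and let $J\ge d$. The design has parameters $a,c,b_1,\dots,b_J$, and three kinds of rows:

- $J$ blocks, the $j$th having $d$ rows with mean $a+b_j$ and $d$ rows with mean $a-b_j$;
- $J$ control rows with mean $a+c$;
- $d$ rows with mean $a+cJ^{3/4}$.

Every distinct row occurs at least $d$ times, so the leverages are at most $1/d\le h$. Let all true parameters be zero. Let $\epsilon_1$ equal $3\lambda$ with a small probability $t$, and $0$ otherwise.

Without the constraint, (1.4) minimizes $\sum_i\phi(y_i-x_i'b)$. Minimize over the $b_j$ and divide by $J$. The last $d$ rows become negligible as $J\to\infty$. By the strong law and convexity, the criterion converges w.p. 1, uniformly on compact sets, to the coercive convex function

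$$\Lambda(a)+\mathbf E\phi(\epsilon_1-a-c),$$

where $\Lambda(a)$ is the expected minimum for one block. The second term is minimized exactly when $a+c=a^*:=\lambda t/(1-t)$.

The quantity $-\Lambda'(a^*)/2$ is the expected sum of $\psi$ over the residuals of one block at $a=a^*$. If the block has no nonzero error, this sum is $-2da^*$. If it has exactly one, the normal equation gives $|b_j|=(\lambda+a^*)/(2d-1)$, and the sum is $2d\lambda/(2d-1)+O(t)$. All other cases have total probability $O(t^2)$. Therefore

$$-\tfrac12\Lambda'(a^*)=\frac{2d\lambda t}{2d-1}+O(t^2),$$

which is positive for small $t$.

Thus no minimizer of the limit has $c=0$. The minimizers form a compact set, so $\liminf|\hat c|>0$ w.p. 1. Comparing a control row with one of the last $d$ rows gives $L\ge\hat c^{\,2}(J^{3/4}-1)^2/2$, whereas $n=(2d+1)J+d$. □
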